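# The Cost of Matching the Best Forward Difference of a Noisy Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Moré and Wild determined the least mean squared error of a forward difference up to the ratio $\kappa$ of the largest to the smallest curvature. For convex or concave functions with independent, identically distributed noise, we determine this error within a factor of 2. We then find, up to absolute constants and for every $\rho>0$, the number of evaluations needed to guarantee $\rho$ times this error. For this result we assume that $\kappa\ge2$, that the noise level and curvature bounds are known, and that the one-sided sampling interval contains the optimal step for the smallest curvature. The number of evaluations has order $\log\kappa$ for fixed $\rho>1$, order $\kappa^{2/5}$ for $\rho=1$, and order $\kappa^2$ for fixed $\rho<1$. The lower bounds apply to all adaptive, nonlinear, and randomized algorithms.

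## 1 Introduction

The best difference parameter for a noisy function depends on the function being differentiated. We ask how many evaluations it takes to estimate a derivative as accurately as if this parameter had been supplied in advance.

The parameter is usually obtained from a bound on the curvature [1, 11], from a search based on second differences [5, 12], or from a pilot sample [10]. Our starting point is the analysis of Moré and Wild [11]. In their model the computed function is
$$
f(t)=f_s(t)+\varepsilon(t),\qquad t\in I=[t_0,t_0+h_0], \tag{1}
$$
where $f_s$ is twice differentiable and the $\varepsilon(t)$ are independent and identically distributed (iid) with standard deviation $\varepsilon_f\in(0,\infty)$. Nothing else is assumed about the noise. Set
$$
\mathcal E(h)=\left(\frac{f(t_0+h)-f(t_0)}{h}-f_s'(t_0)\right)^2,\qquad
\mathcal E_*=\min_{0<h\le h_0}\mathrm E\{\mathcal E(h)\}.
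$$
Suppose that $0<\mu_L\le|f_s''|\le\mu_M$ on $I$, and let
$$
\kappa=\mu_M/\mu_L,\qquad h_M=8^{1/4}(\varepsilon_f/\mu_M)^{1/2},\qquad h_L=8^{1/4}(\varepsilon_f/\mu_L)^{1/2}.
$$
Theorem 3.2 and Corollary 3.3 of [11] state that if $h_M\le h_0$, then
$$
\sqrt2\,\mu_L\varepsilon_f\le\mathcal E_*\le\sqrt2\,\mu_M\varepsilon_f,\qquad
\mathrm E\{\mathcal E(h_M)\}\le\kappa\,\mathcal E_*. \tag{2}
$$
Both statements lose a factor $\kappa$, which is large when the curvature varies widely. We improve both.

Section 2 fixes the computational model. Section 3 replaces the gap $\kappa$ in the first statement by a gap of at most 2, with sharp constants. It also gives a parameter that reduces the factor in the second statement to $1+2\kappa^{2/3}$ with no further evaluations.

Sections 4 and 5 contain the main result. Let $N(\kappa,\rho)$ be the least number of evaluations in $I$ with which an algorithm that knows $\mu_L$, $\mu_M$, and $\varepsilon_f$ can guarantee a mean squared error of at most $\rho\,\mathcal E_*$. We prove that if $\kappa\ge2$ and $h_L\le h_0$, then
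$$
N(\kappa,\rho)\asymp
\begin{cases}
\kappa^2(1-\rho)^4/\rho^2, & 0<\rho\le1-\kappa^{-2/5},\\[3pt]
\kappa^{2/5}, & |\rho-1|\le\kappa^{-2/5},\\[3pt]
(\rho-1)^{-1}\log\big(2\kappa(\rho-1)^{5/2}\big), & 1+\kappa^{-2/5}\le\rho\le2,\\[3pt]
1+\log\kappa/\log\rho, & \rho\ge2,
\end{cases} \tag{3}
$$
where $\asymp$ denotes equality up to absolute constant factors. Thus, for large $\kappa$, coming within one percent of the best forward difference takes on the order of $\log\kappa$ evaluations. Matching it takes $\kappa^{2/5}$, and beating it by one percent takes $\kappa^2$.

Section 6 extends the logarithmic upper bound to short intervals and to convex or concave functions whose curvature may vanish. Our results concern orders of growth. The constants in the algorithms are large, and we have not tried to optimize them.

## 2 Background

For $0\le\mu_L\le\mu_M$ with $\mu_M>0$, let $\mathcal F$ be the set of twice differentiable functions that are convex or concave on $I$ and satisfy $\mu_L\le|f_s''|\le\mu_M$. If $\mu_L>0$, convexity or concavity is automatic, because derivatives have the intermediate value property.

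An *algorithm* is given $I$, $\mu_L$, $\mu_M$, and $\varepsilon_f$. It evaluates $f$ at no more than $N$ points of $I$, which may depend on earlier values and on independent randomization, and returns an estimate $\hat g$ of $g=f_s'(t_0)$. It *guarantees* $\rho$ if
$$
\mathrm E\{(\hat g-g)^2\}\le\rho\,\mathcal E_*
$$
for every $f_s\in\mathcal F$ and every noise distribution with standard deviation $\varepsilon_f$. Note that $\mathcal E_*$ depends on $f_s$.

We take $t_0=0$, write $\|X\|=\mathrm E\{X^2\}^{1/2}$, and set
$$
u(h)=|f_s(h)-f_s(0)-gh|,\qquad b(h)=u(h)/h,\qquad B=\mathcal E_*^{1/2}.
$$
For $f_s\in\mathcal F$ we have $u(0)=u'(0)=0$ and $u''=|f_s''|$. Hence $\mu_Lh/2\le b(h)\le\mu_Mh/2$, and convexity shows that $b(h)$ and $b(h)-\mu_Lh/2$ are nondecreasing. Independence gives
$$
\mathrm E\{\mathcal E(h)\}=b(h)^2+2\varepsilon_f^2/h^2. \tag{4}
$$

Scaling $f$ and $t$ does not change ratios of errors. In all lemmas, algorithms, and proofs we therefore take $\varepsilon_f=1$. When $\mu_L>0$ is assumed, we also take $\mu_L=1$. In that case $\mu_M=\kappa$, $h_L=8^{1/4}$, and (4) gives
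$$
B^2\ge\max\{\sqrt2,\ 2/h_0^2\}. \tag{5}
$$

In (1), a second evaluation at the same point returns the same value. The next lemma provides averages that do not repeat points.

**Lemma 2.1** *Let $0<h<h_0$ and $n\ge1$. There are estimates $D_n(h)$ and $S_n(h)$, using $2n$ and $3n$ evaluations outside any prescribed finite set, such that for all $f_s\in\mathcal F$,*
$$
\left\|D_n(h)-\frac{f_s(h)-f_s(0)}h\right\|\le\frac2{\sqrt n\,h},\qquad
\big\|S_n(h)-\big(f_s(0)-2f_s(h/2)+f_s(h)\big)\big\|\le\frac3{\sqrt n}.
$$

**Proof.** Average the corresponding differences of $f$ over $n$ translates of the stencil. Choose the translations in $(0,\delta)$ so that all points are distinct and avoid the prescribed set. The noise terms have mean zero and standard deviations $\sqrt{2/n}/h$ and $\sqrt{6/n}$. The translations change the smooth terms by at most $\mu_M\delta$ and $\mu_Mh\delta$. A sufficiently small $\delta<h_0-h$ gives the bounds. ∎

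Every use of $D_n$ or $S_n$ below takes new points, so these bounds hold conditionally on the past.

## 3 Estimating the Least Error

We first show that $\mathcal E_*$ is governed by a single effective curvature.

**Theorem 3.1** *Assume that $f_s\in\mathcal F$. Let $\bar h$ be the largest $h\in(0,h_0]$ with $u(h)\le\sqrt2\,\varepsilon_f$, and set $\bar\mu=\sqrt8\,\varepsilon_f/\bar h^2$. Then $\bar\mu\ge\mu_L$ and*
$$
\sqrt2\,\frac{\bar\mu^2+\mu_L^2}{2\bar\mu}\,\varepsilon_f\le\mathcal E_*\le\mathrm E\{\mathcal E(\bar h)\}\le\sqrt2\,\bar\mu\,\varepsilon_f. \tag{6}
$$
*If $h_M\le h_0$, then also $\bar\mu\le\mu_M$.*

**Proof.** Since $\mu_L\bar h^2/2\le u(\bar h)\le\sqrt2$, we have $\bar\mu\ge\mu_L$. If $h_M\le h_0$, then $u(h_M)\le\sqrt2$, so $\bar h\ge h_M$ and $\bar\mu\le\mu_M$.

Set $V=2/\bar h^2=\bar\mu/\sqrt2$. The upper bound in (6) follows from (4) and $b(\bar h)^2\le V$. For the lower bound, let $\lambda=\mu_L/\bar\mu\le1$ and $x=h/\bar h$. If $x\le1$, then
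$$
\mathrm E\{\mathcal E(h)\}/V\ge\lambda^2x^2+x^{-2}=1+\lambda^2+(1-x^2)(x^{-2}-\lambda^2)\ge1+\lambda^2.
$$
If $x>1$, then $\bar h<h_0$, so $b(\bar h)^2=V$. Monotonicity of $b(h)-\mu_Lh/2$ now gives
$$
\mathrm E\{\mathcal E(h)\}/V\ge(1+\lambda(x-1))^2+x^{-2}\ge1+\lambda^2(x^2-1+x^{-2})\ge1+\lambda^2.
$$
Thus $\mathcal E_*\ge(1+\lambda^2)V$, which is the lower bound in (6). ∎

The endpoints in (6) differ by a factor of at most 2, and when $h_M\le h_0$ they lie between the endpoints in (2). Neither can be improved. Quadratics attain the upper bound when $\bar h<h_0$. For the lower bound, take $f_s(t)=\mu_Lt^2/2+c\max\{0,t-(1-\delta)\bar h\}^3$, with $c$ chosen so that $u(\bar h)=\sqrt2\,\varepsilon_f$. The error at $h=(1-\delta)\bar h$ tends to the lower bound as $\delta\to0$.

The parameter $\bar h$ depends on the unknown $g$. Our algorithms work instead with
$$
\Delta(h)=|f_s(0)-2f_s(h/2)+f_s(h)|=u(h)-2u(h/2)=h\big(b(h)-b(h/2)\big).
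$$
Since $\Delta'(h)=u'(h)-u'(h/2)$, this function is nondecreasing and $\mu_Lh^2/4\le\Delta(h)\le\mu_Mh^2/4$.

**Lemma 3.2** *Assume that $f_s\in\mathcal F$ and $0<h\le h_0$. Then*
$$
b(h)\le\big(1+2\Delta(h)^2\big)^{1/2}B, \tag{7}
$$
$$
\min\{\sqrt2,\Delta(h)\}\le hB. \tag{8}
$$
*Suppose in addition that $2h\le h_0$, $T\ge\Delta(h)$, and $0\le\theta\le T$. If $\Delta(2h)\ge2\theta$ or $2h=h_0$, then*
$$
b(h)+\theta/h\le(1+2T^2)^{1/2}B. \tag{9}
$$

**Proof.** Choose $t$ with $B^2=b(t)^2+2/t^2$. If $t\le h$, then $B\ge\sqrt2/h$. Otherwise $B\ge b(h)\ge\Delta(h)/h$. This proves (8).

Let $T\ge\Delta(h)$. We claim that if $t\le2h$, then
$$
b(h)+T/h\le b(t)+2T/t\le(1+2T^2)^{1/2}B.
$$
The second inequality is Cauchy–Schwarz, and the first is immediate for $h\le t\le2h$. For $t<h$, let $j$ be the least integer with $2^{-j}h\le t$. Then $2^j<2h/t$, and
$$
b(h)-b(t)\le\sum_{i=0}^{j-1}\frac{\Delta(2^{-i}h)}{2^{-i}h}\le\frac{T(2^j-1)}h\le\frac{2T}t-\frac Th.
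$$
The claim gives (7) and (9) when $t\le2h$. If $t>2h$, then $2h<h_0$, and both follow from $b(h)+\Delta(2h)/(2h)=b(2h)\le B$. ∎

**Corollary 3.3** *If $\mu_L>0$, $f_s\in\mathcal F$, and $h=\min\{h_0,\kappa^{1/6}h_M\}$, then $\mathrm E\{\mathcal E(h)\}\le(1+2\kappa^{2/3})\,\mathcal E_*$.*

**Proof.** We have $\Delta(h)\le\kappa h^2/4\le\kappa^{1/3}/\sqrt2$, so (7) gives $b(h)^2\le(1+\kappa^{2/3})B^2$. By (5), $2/h^2\le\kappa^{2/3}B^2$. Now use (4). ∎

By comparison, if $h_L\le h_0$, then $h_M$ loses a factor $(\kappa+\kappa^{-1})/2$ on a quadratic with curvature $\mu_L$.

Second differences have long been used to select $h$; see Gill, Murray, Saunders, and Wright [5]. Shi, Xie, Xuan, and Nocedal [12] bisect on a one-sided second difference under bounded noise, and they motivate the resulting parameter by a Taylor expansion in which higher-order terms are neglected. Lemma 3.2 compares such a test directly with $\mathcal E_*$ and has no remainder. The idea of using the monotone bias of a convex function to attain a function-specific benchmark appears in the work of Cai and Low [3] on convex regression.

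## 4 Algorithms for Derivative Estimates

We need to locate a threshold crossing of $\Delta$ from noisy values. We use a backtracking walk of the kind introduced by Feige, Raghavan, Peleg, and Upfal [4]; see [6, 7] for searches with monotone probabilities. The version below records how the failure probability decreases with the size of the mistake.

**Lemma 4.1** *Let $d_0\ge\dots\ge d_{J-1}\ge0$ be unknown, let $T>0$, and let $m\ge J\ge1$ be integers. Suppose that a query at $k$ returns a value whose conditional root mean square distance from $d_k$ is at most $\sigma$. Then $6m-1$ queries suffice to choose $\hat k\in\{0,\dots,J\}$ such that, for $0\le k<J$,*
$$
\mathcal P\{\hat k\le k\}\le(9\sigma/d_k)^{2m}\ \text{ if } d_k\ge2T,\qquad
\mathcal P\{\hat k>k\}\le(9\sigma/T)^{2m}\ \text{ if } d_k\le T/2.
$$

**Proof.** Run a walk on $\{-1,\dots,J\}$ for $6m-1$ steps, starting at 0. At an endpoint, step inward. At any other position, make a query there, and step up if the value exceeds $T$ and down otherwise. Give the label $j$ to a step between $j-1$ and $j$, and let $\hat k$ be the median label. For each label $j\ge1$, the number of up steps minus the number of down steps is 0 or 1. For label 0 it is 0 or $-1$.

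Suppose that $d_k\ge2T$. If $\hat k\le k$, then at least $3m$ steps have labels at most $k$, and at least $(3m-k)/2\ge m$ of these go down. Each such step requires a query error of at least $d_k/2$, which has conditional probability at most $p=4\sigma^2/d_k^2$. A union bound over sets of $m$ steps gives
$$
\mathcal P\{\hat k\le k\}\le\binom{6m-1}mp^m\le(6ep)^m\le(9\sigma/d_k)^{2m}.
$$

Suppose that $d_k\le T/2$. If $\hat k>k$, then at least $3m$ steps have labels above $k$, and at least half of these go up. Each such step requires an error of at least $T/2$, and the same argument applies with $p=4\sigma^2/T^2$. ∎

We call this procedure a *search*. A search with a single number $d_0$ is a *test*, and it returns 0 or 1. Our first application produces an ordinary forward difference.

**Theorem 4.2** *Assume that $\mu_L>0$. Let $r\ge2$, and let $J$ be the least positive integer with $r^{2J}\ge\kappa$. A forward difference with a computed parameter guarantees $\rho=(80r)^2$ with at most $18J$ evaluations in total.*

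**Proof.** Set $s_k=\frac12r^{-k}\min\{h_0,h_L\}$ and $d_k=\Delta(s_k)$ for $0\le k\le J$. Run the search with queries $|S_1(s_k)|$, $\sigma=3$, $T=27r$, and $m=J$, avoiding the points $0,s_0,\dots,s_J$. Return the forward difference with parameter $s_{\hat k}$. Its mean squared error is $\mathrm E\{b(s_{\hat k})^2+2/s_{\hat k}^2\}$.

By (5), $2/s_0^2\le4B^2\le r^2B^2$. If $k\ge1$ and $d_{k-1}>T/2$, then (8) gives $2/s_k^2\le r^2B^2$. The remaining indices form a final segment of $\{0,\dots,J\}$, which is selected with probability at most $r^{-2J}$. On this segment $2/s_k^2\le4r^{2J}B^2$. Hence
$$
\mathrm E\{2/s_{\hat k}^2\}\le(r^2+4)B^2.
$$

Next, $d_J\le1/4$, and each index with $d_k>2T$ contributes at most $d_k^2(27/d_k)^{2J}\le4T^2\,16^{-J}$ to $\mathrm E\{d_{\hat k}^2\}$. Thus $\mathrm E\{d_{\hat k}^2\}\le17T^2/4$. By (7), the total error is at most $(5+r^2+17T^2/2)B^2\le(80r)^2B^2$. ∎

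Guarantees near 1 require more care. For the rest of this section assume that $\mu_L>0$ and $h_L\le h_0$, so that $h_0>1$ and $B>1$ in our units. For $n\ge16$, define $M_n=D_n(2\kappa^{-1/2}n^{-1/4})$. Lemma 2.1 and $b(h)\le\kappa h/2$ give
$$
\|M_n-g\|\le2\kappa^{1/2}n^{-1/4}. \tag{10}
$$

The next algorithm uses cheaper tests at small steps. It offsets the resulting loss in (9) by moving weight to $M_n$. It then shifts the estimate against the direction of the bias.

Let $T=2^{-\ell}$ for an integer $\ell\ge3$. Let $J$ be the least positive integer with $2^J\ge64\kappa^{1/2}T^{5/2}$, and let $K=J+\ell$. For $0\le k\le K$, set
$$
s_k=2^{-k}T,\qquad d_k=\Delta(s_k),\qquad T_k=2^{\max\{k-J,0\}}T,
$$
$$
w_k=\begin{cases}1,&k\le J,\\ (1+8T_k^2)^{-1/2},&J<k<K,\\ 0,&k=K.\end{cases}
$$
A query at $k$ returns $|S_{n_k}(s_k)|$ with $n_k=(216/T_k)^2$, so that we may take $9\sigma=T_k/8$.

**Algorithm 4.3** *Weighted and shifted difference.*

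1. For $k=J,\dots,K-1$, test $d_k$ with threshold $T_k$ and $m=k+1$. Let $\hat k$ be the first index whose test returns 0, or $K$ if there is none.
2. If $\hat k=J$, replace it by the result of a search on $d_0,\dots,d_{J-1}$ with threshold $T$ and $m=J$.
3. With $n=(128/T)^2$, compute $G=w_{\hat k}D_n(s_{\hat k})+(1-w_{\hat k})M_n$.
4. Let $\zeta$ be the sign of $S_{180^2}(1)$, and return $\hat g=G-\zeta/4$.

**Theorem 4.4** *Assume that $\mu_L=\varepsilon_f=1$ and $h_L\le h_0$. Algorithm 4.3 uses $O(T^{-2}\log(2+\kappa T^5))$ evaluations, and for every $f_s\in\mathcal F$,*
$$
\|\hat g-g\|\le(1+5T^2)B-\tfrac18. \tag{11}
$$

**Proof.** The cost of Step 1 is at most a constant times $T^{-2}\sum_{k\ge J}(k+1)4^{J-k}=O(JT^{-2})$. The other steps also cost $O(JT^{-2})$, and $J=O(\log(2+\kappa T^5))$.

By symmetry we may assume that $f_s$ is convex. Set $v_k=T_k/s_k\le4^k$. Call $k$ *supported* if $k\ge1$ and $d_{k-1}>T_{k-1}/2$. Define $z_k=0$ if $k$ is supported and $z_k=v_k$ otherwise. Define $q_k=d_k$ if $k<K$ and $d_k>2T_k$, and $q_k=0$ otherwise. Finally, let
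$$
Q_k=(1+8T^2+2q_k^2)^{1/2}.
$$

We first bound the error conditional on $\hat k=k$, and write $\|\cdot\|_k$ for the conditional norm. By (10), $\|M_n-g\|_k\le(\kappa T)^{1/2}/4$. For $k>J$ we have
$$
1-w_k\le4T_k^2=4\cdot2^{-J}T^2v_k,
$$
where the case $k=K$ uses $T_K=1$. The choice of $J$ therefore gives $(1-w_k)\|M_n-g\|_k\le v_k/64$ for all $k$. Lemma 2.1 gives $\|D_n(s_k)-g-b(s_k)\|_k\le v_k/64$. Hence
$$
\|G-\tfrac14-g\|_k\le|w_kb(s_k)-\tfrac14|+v_k/32. \tag{12}
$$

For $k<K$, the weights satisfy $w_k\ge1/2$ and
$$
w_k\big(1+2\max\{2T_k,d_k\}^2\big)^{1/2}\le Q_k.
$$
Thus (7), together with $w_K=0$, shows that $w_kb(s_k)\le Q_kB$ for all $k$.

If $k$ is supported, then $\Delta(2s_k)\ge T_k/4$, and (8) gives $v_k\le8B$. Moreover,
$$
w_kb(s_k)+v_k/16\le Q_kB.
$$
For $k<K$ this follows from (9) with threshold $\max\{2T_k,d_k\}$ and $\theta=T_k/8$. For $k=K$ it follows from $w_K=0$ and $v_K\le8B$. Since $B>1$, the right side of (12) is then at most
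$$
\max\{Q_kB-\tfrac14,\ \tfrac14+\tfrac14B\}=Q_kB-\tfrac14.
$$
If $k$ is not supported, we still have $|w_kb(s_k)-\frac14|\le Q_kB-\frac14$. Averaging over $\hat k$ and using the triangle inequality, we obtain
$$
\|G-\tfrac14-g\|\le\|Q_{\hat k}B-\tfrac14\|+\|z_{\hat k}\|/32. \tag{13}
$$

We now apply Lemma 4.1. If $q_k>0$, then $\mathcal P\{\hat k=k\}\le(T_k/(8d_k))^{2k+2}$. This follows from the test at $k$ when $k\ge J$, and from the search when $k<J$. Consequently,
$$
\mathrm E\{q_{\hat k}^2\}\le\sum_{k=0}^{K-1}4T_k^2\,16^{-2k-2}\le T^2\sum_{k\ge0}64^{-k-1}=T^2/63.
$$
Thus $\|Q_{\hat k}\|\le\bar Q$, where $\bar Q=1+5T^2\le9/8$. Since $Q_k\ge1$ and $B>1$,
$$
\|Q_{\hat k}B-\tfrac14\|^2\le\bar Q^2B^2-\tfrac12B+\tfrac1{16}\le(\bar QB-\tfrac15)^2.
$$

If $k$ is not supported, then $\mathcal P\{\hat k=k\}\le64^{-k}$. This is trivial for $k=0$. It follows from the search for $1\le k\le J$, and from the test at $k-1$ for $k>J$. Hence $\|z_{\hat k}\|^2\le\sum_{k\ge0}4^{-k}=4/3$, and the last term of (13) is below $1/25$.

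Finally, $\Delta(1)\ge1/4$, so Lemma 2.1 and Markov's inequality give $\mathcal P\{\zeta\ne1\}\le1/225$. Therefore $\|(1-\zeta)/4\|\le1/30$. Since $-\frac15+\frac1{25}+\frac1{30}<-\frac18$, we obtain (11). ∎

The negative term in (11) is what will allow us to reach guarantees $\rho\le1$.

## 5 The Number of Evaluations

Throughout this section $\mu_L>0$, $\kappa\ge2$, and $h_L\le h_0$. The lower bounds compare $f_0(t)=t^2/2$, for which $g=0$ and $B=2^{1/4}$, with a perturbation of $f_0$. The comparison is the constrained risk argument of Brown and Low [2], which we include for completeness.

**Lemma 5.1** *Suppose that an algorithm guarantees $\rho$ with $N$ evaluations. Let $f_1=f_0+p\in\mathcal F$, where $p'(0)=-A$ and $|p|\le H$ on $I$. Let $B_1$ be the value of $B$ for $f_1$. Then*
$$
A\le\sqrt\rho\,\big(B_1+2^{1/4}\sqrt X\big) \tag{14}
$$
*holds both for $X=\exp(NH^2)$ and for $X=(H+2)^{3N}$. The first case uses only Gaussian noise.*

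**Proof.** We may assume that the algorithm evaluates exactly $N$ distinct points $t_1,\dots,t_N$. Let $P_0$ and $P_1$ be the laws of its random seed and observations under $f_0$ and $f_1$, with the noise distributions chosen below. The likelihood ratio $L=dP_1/dP_0$ is a product of $N$ conditional likelihood ratios. If $\mathrm E_0\{L^2\}=\mathrm E_1\{L\}\le X$, then Cauchy–Schwarz and the guarantee give
$$
|\mathrm E_1\{\hat g\}|=|\mathrm E_0\{L\hat g\}|\le2^{1/4}\sqrt{\rho X},\qquad
|\mathrm E_1\{\hat g\}+A|\le\sqrt\rho\,B_1.
$$
These inequalities imply (14).

With standard Gaussian noise, the $i$th factor of $L$ has conditional $P_1$-mean $\exp(p(t_i)^2)\le\exp(H^2)$. This gives the first value of $X$.

For the second, set $W=H+2$. Under $f_1$, let the noise be uniform on $[-\sqrt3,\sqrt3]$. Under $f_0$, let it be uniform on $[-W,W]$ with probability $3/W^2$, and zero otherwise. Both variances equal 1. Since $H+\sqrt3<W$, each factor of $L$ is at most $(2\sqrt3)^{-1}\cdot2W^3/3\le W^3$. ∎

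Our perturbations are built from
$$
p_{A,H}(t)=H\big(2e^{-At/(2H)}-1\big).
$$
On $t\ge0$ this function satisfies
$$
p_{A,H}'(0)=-A,\qquad|p_{A,H}|\le H,\qquad0<p_{A,H}''\le A^2/(2H).
$$
Adding it to a convex function increases $b(h)$ by at most $\min\{A,A^2h/(4H)\}$. Also, $f_0+p\in\mathcal F$ whenever $0\le p''\le\kappa/2$.

**Lemma 5.2** *Suppose that an algorithm guarantees $\rho$ with $N$ evaluations.*

*(a) If $\rho<1$, then $N\ge\kappa^2(1-\rho)^4/(4096\rho^2)$.*

*(b) If $\rho=1+\eta$ with $\kappa^{-2/5}\le\eta\le1/8$, then $N\ge(64\eta)^{-1}\log\big(\frac54\kappa\eta^{5/2}\big)$.*

*(c) If $\rho\ge1$, then $N\ge\log\kappa/(3\log(11\rho))$.*

**Proof.** For (a), take $p=p_{A,H}$ with $A=4\sqrt\rho/(1-\sqrt\rho)$ and $H=A^2/\kappa$. Then $p''\le\kappa/2$, and the parameter $h_L$ shows that $B_1\le A+2^{1/4}$. Inequality (14) becomes $4\le2^{1/4}(1+\sqrt X)$, which forces $X>e$. Thus $NH^2>1$, and (a) follows from $1-\sqrt\rho\ge(1-\rho)/2$.

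For (b) we use perturbations at two scales. The narrow one creates a large bias. The wide one adds a further bias, part of which the best forward difference avoids. Set
$$
H=4\sqrt\eta,\qquad A_1=(128\kappa\eta^{5/2})^{1/2}\ge11,\qquad A_2=\frac{A_1}{8\eta}\ge A_1,
$$
and $p=p_{A_1,H}+p_{A_2,H}$. Then $|p|\le8\sqrt\eta$ and $p''\le A_2^2/H=\kappa/2$. At $h=2H/A_1\le1$,
$$
b(h)\le\tfrac12h+\tfrac12A_1+A_2\le A_2+\tfrac58A_1,\qquad2/h^2=\tfrac14A_1A_2.
$$
Hence $B_1\le A_2+\frac34A_1\le2A_2$. Since $\sqrt\rho\le1+\eta/2$,
$$
\sqrt\rho\,B_1\le A_2+\tfrac34A_1+\eta A_2=A_2+\tfrac78A_1.
$$
Now apply (14) with $A=A_1+A_2$ and $X=\exp(64N\eta)$. Since $\rho\le9/8$, we obtain
$$
\exp(64N\eta)\ge\frac{A_1^2}{64\sqrt2\,\rho}\ge\tfrac54\kappa\eta^{5/2}.
$$

For (c), take $p=p_{A,H}$ with $A=3\sqrt{\rho\kappa}$ and $H=9\rho$. Again $p''\le\kappa/2$, and (2) gives $B_1\le2^{1/4}\sqrt\kappa$. Inequality (14) forces $X\ge\kappa$. Since $H+2\le11\rho$, we obtain $(11\rho)^{3N}\ge\kappa$. ∎

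**Theorem 5.3** *Assume that $\mu_L>0$, $\kappa\ge2$, and $h_L\le h_0$. Then (3) holds for every $\rho>0$, with constants independent of $\rho$, $\mu_L$, $\mu_M$, $\varepsilon_f$, and $h_0$.*

**Proof.** Suppose first that $\rho=1-\eta$ with $\eta\ge\kappa^{-2/5}$. The lower bound is Lemma 5.2(a). For the upper bound, run Algorithm 4.3 with the largest power of two $T\le\kappa^{-1/5}/8$, at a cost of $O(\kappa^{2/5})$. Set
$$
\lambda=\frac{\sqrt\rho}{1+5T^2},\qquad n=\left\lceil32^4\kappa^2\eta^4/\rho^2\right\rceil,
$$
and return $\lambda\hat g+(1-\lambda)M_n$. Since $(1-\lambda)/\lambda\le2\eta/\sqrt\rho$, the bounds (10) and (11) give
$$
\|\lambda\hat g+(1-\lambda)M_n-g\|\le\sqrt\rho\,B-\frac\lambda8+(1-\lambda)\frac{\sqrt\rho}{16\eta}\le\sqrt\rho\,B.
$$
The total cost is $O(\kappa^2\eta^4/\rho^2)$, because $\kappa^2\eta^4\ge\kappa^{2/5}$.

Next let $\rho=1+\eta$ with $\kappa^{-2/5}\le\eta\le1$. Run Algorithm 4.3 with the largest power of two $T\le\sqrt\eta/8$. Then $(1+5T^2)^2\le\rho$, and the cost is $O(\eta^{-1}\log(2\kappa\eta^{5/2}))$. Lemma 5.2(b) gives a matching lower bound for $\eta\le1/8$. For $\eta>1/8$, the upper bound is $O(\log\kappa)$ and is matched by Lemma 5.2(c).

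At $\rho=1\pm\kappa^{-2/5}$, the bounds just proved have order $\kappa^{2/5}$. Since $N(\kappa,\rho)$ is nonincreasing in $\rho$, the second case of (3) follows.

Finally, let $\rho\ge2$. The lower bound follows from Lemma 5.2(c), which also implies $N\ge1$. For $\rho\ge160^2$, the upper bound is Theorem 4.2 with $r=\sqrt\rho/80$. For $2\le\rho\le160^2$, it follows from the case $\rho=2$. ∎

For $\rho\le2$, the lower bounds in (3) persist when the noise is known to be Gaussian. Parts (a) and (b) of Lemma 5.2 use only Gaussian noise, and in part (c) the choice $X=\exp(NH^2)$ gives $N\ge(\log\kappa)/324$.

Related optimality results use different benchmarks. Lam, Li, and Zhang [8] bound the minimax error of central differences over a smoothness class, so their benchmark is set by the worst function in the class. Li, Lam, and Peng [10] show that a pilot sample asymptotically recovers the error of the best averaged difference, for a fixed smooth function as the budget grows. Theorem 5.3 takes the best single difference as its benchmark, and it holds at finite budgets uniformly over $\mathcal F$.

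Logarithmic costs of adaptation go back to Lepski [9] and Brown and Low [2]. Penalties for improving on a function-specific benchmark under convexity are established in [3]. To our knowledge, the counts in (3), and in particular the order $\kappa^{2/5}$ at $\rho=1$, are new.

## 6 Extensions

A logarithmic number of evaluations suffices for every fixed $\rho>1$, even without the assumptions $\mu_L>0$ and $h_L\le h_0$.

**Theorem 6.1** *Let $\mu_L\ge0$, $h_0>0$, and $0<\eta\le1$, and set $\Lambda=\mu_Mh_0^2/\varepsilon_f$. There is an algorithm that does not use $\mu_L$ and guarantees $1+\eta$ on $\mathcal F$ with $O\big(\eta^{-1}\log((2+\Lambda)/\eta)\big)$ evaluations.*

**Proof.** Scale so that $\varepsilon_f=1$ and $h_0=2$. Then $\mu_M=\Lambda/4$ and $B^2\ge1/2$. Let $T=\sqrt\eta/4$, and let $J$ be the least positive integer with $4^J\ge(1+\Lambda)/T$. Set $s_k=2^{-k}$ and $d_k=\Delta(s_k)$, so that $d_J\le T$.

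With $n=\lceil(216/T)^2\rceil$, run the search with queries $|S_n(s_k)|$, threshold $T$, and $m=J$. Return $\hat g=D_n(s_{\hat k})$. The cost is $O(Jn)$, as required.

Put $Q_k=(1+2\max\{2T,d_k\}^2)^{1/2}$. Since $9\sigma\le T/8$, Lemma 4.1 gives
$$
\mathrm E\{Q_{\hat k}^2\}\le1+8T^2+8JT^2\,16^{-2J}\le1+9T^2.
$$
Conditional on $\hat k=k$, the root mean square error is at most $b(s_k)+T/(4s_k)$. If $k=0$ or $d_{k-1}>T/2$, then (9) with $\theta=T/4$ bounds this by $Q_kB$. For the remaining indices, (7) bounds it by $Q_kB+2^JT/4$, and their total probability is at most $8^{-2J}$. Therefore
$$
\|\hat g-g\|\le(1+9T^2)^{1/2}B+4^{-J}T/4\le(1+6T^2)B\le(1+\eta)^{1/2}B.\qquad∎
$$

If $\mu_L>0$ and $h_0\le h_L$, then $\Lambda\le\sqrt8\,\kappa$. Theorems 4.4 and 6.1 thus show that, on every interval, the factor $\kappa$ in the second statement of (2) can be replaced by any fixed $\rho>1$ with an estimate that uses $O(\log(2\kappa))$ evaluations. The implied constant depends only on $\rho$.
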